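# Accelerated Average Consensus Without Global Knowledge via Random Prediction Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Local prediction accelerates distributed average consensus, but its parameters are normally matched to the spectral gap or the size of the network. This paper asks how much acceleration remains when the nodes know neither. We consider fixed, connected, undirected graphs with Metropolis weights. Each node broadcasts its estimate and applies a linear time-invariant filter with finite memory. It draws this filter once, independently, from a distribution that does not depend on the graph. We construct a three-register predictor with a heavy-tailed random horizon that converges to the exact average for every draw. On every $N$-node graph, with any prescribed probability below one, it reaches accuracy $\varepsilon$ in $O(N^{\varphi}\log(N/\varepsilon))$ iterations, where $\varphi=1.618\ldots$ is the golden ratio. We prove that this exponent is optimal among rules of this class that always converge, for exponential error bounds with a polynomial prefactor. If the distribution contains only finitely many filters, the optimal exponent is 2. Finally, if each node runs two copies of a similar recursion and divides their outputs, $O(N\log^3N\,\log(N/\varepsilon))$ iterations suffice with the same probability.

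**Index Terms**—Average consensus, heavy tails, linear prediction, lower bounds, randomized algorithms.

## I. INTRODUCTION

In distributed average consensus, the nodes of a network compute the mean of their measurements by repeated exchanges with their neighbors. The standard iteration with Metropolis weights needs no configuration, because a node only has to know its own degree and those of its neighbors. Its weakness is speed. On a cycle of $N$ nodes it needs on the order of $N^2$ iterations.

Aysal, Oreshkin, and Coates [1] proposed to mix the consensus update with a linear prediction formed from each node's own past states. They pointed out that this mechanism would be fully local if a good mixing parameter could be found without global knowledge. Their optimal parameter depends on eigenvalues of the weight matrix, and their substitute for it requires a preliminary network-wide computation of the trace.

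In this paper we determine how far the fully local version of this idea can go. If all nodes use one fixed predictor, the exponent 2 cannot be improved, however long the predictor is. The answer changes when the nodes choose their predictors at random. With heavy-tailed prediction horizons, a large network contains nodes with long horizons, which damp its slow modes. A small network, which such nodes would delay, is unlikely to contain any.

### A. Related Work

Xiao and Boyd [2] accelerate consensus by optimizing the weights for a known topology. Oreshkin, Coates, and Rabbat [3] proved that a two-tap predictor of the kind proposed in [1] gives a square-root speedup when it is tuned to the second largest eigenvalue. Sarlette [4] and Yi, Chai, and Zhang [5] showed that further taps cannot improve the worst-case rate over a known spectral interval. Olshevsky [6] obtained convergence time $O(U\log(1/\varepsilon))$ on every graph with a linear time-invariant protocol, provided that all nodes share a bound $U\ge N$. This is linear in $N$ when $N$ is known up to a constant factor.

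Two lower bounds are relevant when no such information is available. Olshevsky and Tsitsiklis [7] proved a quadratic bound for smooth update rules with one state variable. Arjevani and Shamir [8] proved that first-order methods with prescribed coefficients cannot achieve an accelerated linear rate without knowing the strong convexity parameter. Our bound for identical nodes is a consensus counterpart of their theorem. Neither result covers nodes with memory and independently chosen coefficients. We know of no earlier linear time-invariant protocol with a subquadratic guarantee on all graphs that uses no global information.

Global knowledge can also be avoided by giving up time invariance or linearity. One can schedule the coefficients [9], estimate the gap or the network size and then retune [3], [10], or, in optimization, create filters with growing horizons during the run [11]. Our lower bounds do not apply to such methods.

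Several of our ingredients have precedents. A spread of relaxation times gives broadband damping in molecular dynamics [12], and the same device appears in Yarotsky's corner gradient descent [13]. In both cases every coordinate carries all of the time scales. Damping by many small attachments is studied in structural acoustics [14], and designed, nonidentical gains improve vehicle platoons [15]. Dividing the outputs of two consensus runs is the idea behind push-sum [16]. Our convergence proof follows the frequency-by-frequency approach to the control of waves; see, e.g., [17].

### B. Summary of Contributions

We establish three exponents for the convergence time as a function of $N$, in the model of Section II.

1. Random horizons give a linear time-invariant algorithm that computes the exact average and attains the exponent $\varphi=(1+\sqrt5)/2$ on all graphs (Theorem 1).
2. No correct local rule attains a smaller exponent, even on cycles and with no bound on the size of its filters. With finitely many filters, no exponent below 2 is attainable (Theorem 3).
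3. Two scalars per message and one division at the output reduce the exponent to 1, up to logarithmic factors (Theorem 2).

### C. Paper Organization

Section II defines local rules. Section III presents the predictor and its convergence guarantees. Section IV gives the lower bound, and Section V concludes. The proofs are in the Appendices.

## II. PROBLEM FORMULATION

Consider a connected undirected graph with $N\ge2$ nodes and degrees $d_i$. Communication is synchronous and noise-free. The Metropolis matrix $\mathbf W$ has entries $W_{ik}=1/(1+\max\{d_i,d_k\})$ on edges, zero on other off-diagonal pairs, and unit row sums. Put

$$\mathbf L=\mathbf I-\mathbf W,\qquad \mathbf J=\tfrac1N\mathbf 1\mathbf 1^T,\qquad \mathcal E(\mathbf x)=\mathbf x^*\mathbf L\mathbf x .$$

Then $0\preceq\mathbf L\preceq2\mathbf I$. We use the standard bound

$$|x_i-x_k|^2\le 7N\,\mathcal E(\mathbf x)\qquad\text{for all }i,k\text{ and }\mathbf x\in\mathbb C^N. \tag{1}$$

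To see this, note that each node is adjacent to at most three nodes of a shortest path from $i$ to $k$. The degrees along the path therefore sum to at most $3N$, and the reciprocal edge weights to at most $7N$. The Cauchy–Schwarz inequality gives (1).

A *type* is a real sequence $g(1),g(2),\ldots$ whose transform $G(z)=\sum_{l\ge1}g(l)z^{-l}$ is rational. A node of type $g_i$ starts from its measurement $x_i(0)$ and computes

$$x_i(t)=x_i(0)-\sum_{l=1}^{t}g_i(l)\,[\mathbf L\mathbf x(t-l)]_i . \tag{2}$$

Thus the node applies an arbitrary finite-dimensional linear filter to its disagreement with the local weighted average. Standard consensus has $g\equiv1$. The algorithm of [1], with any window length, mixing parameter, and predictor weights summing to one, also has the form (2).

Write $\mathbf x(t)=\mathbf P(t)\mathbf x(0)$ and $\mathbf G=\operatorname{diag}(G_i)$. Transforming (2) gives

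$$\mathbf S(z)\triangleq(1-z^{-1})\sum_{t\ge0}\mathbf P(t)z^{-t}=(\mathbf I+\mathbf G\mathbf L)^{-1}. \tag{3}$$

*Definition 1:* A *local rule* is a set of types together with a probability distribution on it. The rule does not depend on the graph, and the nodes draw their types independently. The rule is *correct* if $\mathbf P(t)\to\mathbf J$ for every connected graph and every assignment of its types. It *attains the exponent* $\theta$ on a family of graphs if there is a constant $C$ such that, on every sufficiently large graph of the family, with probability at least $1/2$,

$$\|\mathbf P(t)-\mathbf J\|\le N^{C}\exp\!\Big(-\frac{t}{CN^{\theta}}\Big)\qquad\text{for all }t\ge0. \tag{4}$$

For countably many types, each of positive probability, correctness is the same as almost sure convergence. The bound (4) gives accuracy $\varepsilon$ after $O(N^\theta\log(N/\varepsilon))$ iterations. It also bounds the asymptotic convergence time used in [1] by $CN^\theta$.

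Unmarked norms are Euclidean or spectral, logarithms are natural, and $\jmath=\sqrt{-1}$. We write $X\lesssim Y$ if $X$ is at most a constant times $Y$, and $X\asymp Y$ if this holds in both directions. The constants are absolute unless stated otherwise.

## III. CONSENSUS WITH RANDOM PREDICTION HORIZONS

### A. The Predictor

Node $i$ has a *horizon* $\tau_i\ge2$ and a *mixing parameter* $\alpha_i\in[1/\tau_i,1/2]$. It stores its state $x_i$, its latest increment $\delta_i$, and a running average $u_i$ of past increments. Starting from $\delta_i(0)=u_i(0)=0$, it computes

$$\begin{aligned}
x_i(t+1)&=[\mathbf W\mathbf x(t)]_i+(1-\alpha_i)\delta_i(t)+\alpha_iu_i(t),\\
u_i(t+1)&=(1-1/\tau_i)\,u_i(t)+\delta_i(t)/\tau_i,\\
\delta_i(t+1)&=x_i(t+1)-x_i(t).
\end{aligned}\tag{5}$$

The node therefore adds a predicted increment to the usual consensus update. Taking transforms shows that (5) has the form (2), with

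$$\frac1{G_i(z)}=q(z)E_i(z),\qquad q(z)=\frac{(z-1)^2}{z},\qquad E_i(z)=1+\frac{\alpha_i}{z-1+1/\tau_i}. \tag{6}$$

### B. Convergence for Arbitrary Horizons

Let $m_i=\alpha_i\tau_i\ge1$, $\Pi=\sum_i(1+m_i)$, and $\mathbf P_\infty=\mathbf 1(\mathbf 1+\mathbf m)^T/\Pi$. For $\omega>0$ define

$$A_\omega(\mathbf x)=\sum_i\Big(1+\frac{m_i}{1+\omega\tau_i}\Big)|x_i|^2,\qquad D_\omega(\mathbf x)=\sum_i\frac{\omega^2m_i\tau_i}{(1+\omega\tau_i)^2}|x_i|^2 .$$

These measure the inertia and the dissipation of an oscillation with shape $\mathbf x$ and frequency $\omega$. The next result says that convergence is fast if every smooth shape dissipates enough.

*Proposition 1:* Let $\omega_0=1/(11\sqrt{N\Pi})$ and $T\ge\max\{\max_i\tau_i,\sqrt{N\Pi}\}$. Suppose that

$$A_\omega(\mathbf x)\le\frac{\mathcal E(\mathbf x)}{20\,\omega^2}+T\,D_\omega(\mathbf x) \tag{7}$$

for all $\mathbf x\in\mathbb C^N$ and all $\omega$ with $\omega_0\le\omega\le T^{-1/2}$. Then, for an absolute constant $c_0>0$,

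$$\|\mathbf P(t)-\mathbf P_\infty\|\lesssim T^2\,\Pi\,e^{-c_0t/T}\qquad\text{for all }t\ge0 .$$

*Proof:* See Appendix A. ■

For sufficiently large $T$ the range of $\omega$ in (7) is empty. Hence $\mathbf P(t)\to\mathbf P_\infty$ for every choice of the parameters.

### C. Choice of the Horizons

Let the horizons be independent, with

$$\Pr\{\tau_i=h\}=(2^\beta-1)\,h^{-\beta},\qquad h=2,4,8,\ldots \tag{8}$$

The choice $\alpha_i=1/\tau_i$ gives $m_i=1$, and hence $\mathbf P_\infty=\mathbf J$.

*Theorem 1:* Let $\beta=1/\varphi$ and $\alpha_i=1/\tau_i$. Then (5) is a correct local rule. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, on every connected graph, with probability at least $1-\eta$,

$$\|\mathbf P(t)-\mathbf J\|\le C_\eta N^5\exp\!\Big(-\frac{t}{C_\eta N^{\varphi}}\Big)\qquad\text{for all }t\ge0 .$$

*Proof:* See Appendix B. ■

The exponent has an informal explanation. The slowest oscillation of a cycle has frequency of order $1/N$. It is damped mainly by the nodes whose horizon is near $N$. These form a fraction $N^{-\beta}$ of the network, so the oscillation lasts about $N^{1+\beta}$ iterations. The longest horizon in the network is about $N^{1/\beta}$, and that node takes this long to forget its past. The two times agree when $1+\beta=1/\beta=\varphi$.

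Nodes with long horizons can damp more strongly if we allow unequal weights $1+m_i$. A second run removes the resulting bias.

*Theorem 2:* Let $\beta=1$ and $\alpha_i=1/2$. Given measurements $v_i$ with mean $\bar v$, run two copies $\mathbf x$ and $\mathbf w$ of (5) with the same horizons, starting from

$$x_i(0)=\frac{v_i}{1+m_i},\qquad w_i(0)=\frac1{1+m_i}.$$

Then $x_i(t)/w_i(t)\to\bar v$ for every draw. For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, on every connected graph, with probability at least $1-\eta$,

$$\max_i\Big|\frac{x_i(t)}{w_i(t)}-\bar v\Big|\le\varepsilon\|\mathbf v-\bar v\mathbf 1\|$$

for all $\mathbf v$, all $\varepsilon\in(0,1)$, and all $t\ge C_\eta N\log^3N\,\log(N/\varepsilon)$.

*Proof:* See Appendix B. ■

The quotient is never fed back, so the dynamics remain linear and time-invariant. The dependence on $N$ is optimal up to logarithmic factors, because information needs $N-1$ iterations to cross a path.

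## IV. LIMITS OF FULLY LOCAL ACCELERATION

### A. The Optimal Exponent

A local rule may use filters of any order, including resonant and unstable ones. The following theorem shows that this freedom cannot improve the exponent in Theorem 1.

*Theorem 3:* If a correct local rule attains the exponent $\theta$ on cycles, then $\theta\ge\varphi$. If the rule has finitely many types, then $\theta\ge2$.

*Proof:* See Appendix D. ■

Both bounds are attained on all graphs, the first by Theorem 1 and the second by standard consensus. For a single type, the proof uses only long cycles. It therefore also covers identical nodes tuned from any statistic that is constant on long cycles, such as $\operatorname{tr}(\mathbf W)/N$.

### B. Constraints Imposed by Correctness

The proof rests on two lemmas. In them we use the variable $s=(z-1)/(z+1)$, so that $|z|>1$ corresponds to $\operatorname{Re}s>0$, and $z=1$ to $s=0$. To each type we attach the rational function $Z=1/(1+G)$.

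*Lemma 1:* Every correct local rule has the following properties.

1. For each type, $G$ is holomorphic in $\operatorname{Re}s>0$ and omits $(-\infty,-3/4]$ there. In particular, $Z$ is holomorphic and omits $(-\infty,0]$.
2. Any two types satisfy $|\arg Z-\arg\tilde Z|<\pi$ in $\operatorname{Re}s>0$.
3. There are $c>0$ and $n_0\in\{1,2\}$, common to all types, such that $Z(s)\sim cs^{n_0}$ as $s\to0$.

*Proof:* See Appendix C. ■

The case $n_0=1$ turns out to be diffusive. For $n_0=2$, put

$$e(s)=\frac{Z(s)}{cs^2},\qquad \mu_N=\frac43\sin^2\frac{\pi}{N},\qquad \omega_N=\sqrt{\mu_N/c}.$$

Here $\mu_N$ is the smallest positive eigenvalue of $\mathbf L$ on the $N$-cycle. A type may resonate strongly at the frequency $\omega_N$ for one particular $N$. The next lemma limits its effect on average over $N$.

*Lemma 2:* Let $n_0=2$. Every type satisfies $0<e(s)\le1$ for $s>0$. For all sufficiently large $n$,

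$$\frac1n\sum_{N=n}^{2n}\ \sup_{N^{-2}\le\gamma\le N^{-1}}\big|e(\jmath\omega_N+\gamma)-1\big|\ \lesssim\ \Big(1-e(1/n)+\frac1n\Big)\log n . \tag{9}$$

The constant and the threshold for $n$ depend on the rule, but not on the type.

*Proof:* See Appendix C. ■

## V. CONCLUDING REMARKS

For the local rules of Definition 1, the best convergence exponent is 2 with finitely many types and the golden ratio in general. A second run and a division at the output give nearly linear time.

These are worst-case guarantees in terms of $N$. They do not improve on well-connected graphs, where standard consensus can be much faster, and we have not optimized the constants. The recursion (5) has a double pole at $z=1$, so rounding errors or noise can make the common value drift. The lower bound assumes that nodes broadcast only their estimate and that the distribution of types does not depend on the degree. It remains open whether longer messages allow an exponent below $\varphi$ on all graphs with a linear output.

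## APPENDIX A
## PROOF OF PROPOSITION 1

Let $a_i=1/\tau_i$, $\mathbf E=\operatorname{diag}(E_i)$, and $\mathbf M=q\mathbf E+\mathbf L$. By (3) and (6), $\mathbf S=\mathbf M^{-1}q\mathbf E$. Put $\kappa=c_0/T$, where $c_0\le1/50$ is chosen below. Then $\kappa\le\min\{a_i/2,\ \omega_0/4,\ 1/100\}$ for every $i$.

We show that $\mathbf S$ has no poles in $|z|\ge e^{-\kappa}$, and we bound it on the boundary circle. For $z\ne1$ and $\mathbf x\ne\mathbf 0$, define

$$F=\frac{\mathbf x^*\mathbf M\mathbf x}{q}=\sum_iE_i|x_i|^2+\frac{\mathcal E(\mathbf x)}q .$$

Since $\operatorname{Im}q=(1-|z|^{-2})\operatorname{Im}z$,

$$\operatorname{Im}F=-\operatorname{Im}z\left[\sum_i\frac{\alpha_i|x_i|^2}{|z-1+a_i|^2}+(1-|z|^{-2})\frac{\mathcal E(\mathbf x)}{|q|^2}\right]. \tag{10}$$

First let $|z|>1$. If $z$ is not real, then $F\ne0$ by (10). If $z>1$, then $F>0$. If $z<-1$, then $E_i\ge2/3$ and $|q|\ge4$, so $F\ge\|\mathbf x\|^2/6$. Hence $\mathbf M$ is invertible for $|z|>1$.

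Now let $e^{-\kappa}\le|z|\le1$ and $\omega=|z-1|>0$. The number $|z-1+a_i|$ is at least $a_i/2$ and at least $\omega-a_i$. It follows that

$$\frac{\omega+a_i}5\le|z-1+a_i|\le\omega+a_i,\qquad |E_i|\le2(1+m_i),\qquad \omega^2\le|q|\le2\omega^2. \tag{11}$$

Suppose that $\mathbf M\mathbf x=q\mathbf E\mathbf b$. We claim that

$$\|\mathbf x\|\lesssim T\,\Pi\,\|\mathbf b\|. \tag{12}$$

Since $|F|=|\mathbf x^*\mathbf E\mathbf b|\le2\Pi\|\mathbf x\|\|\mathbf b\|$, the claim follows whenever $\|\mathbf x\|^2\lesssim T|F|$. We distinguish three ranges of $\omega$.

*1) High frequencies, $\omega\ge1.9$:* Here

$$|F|\ge\Big(1-\frac{1/2}{1.4}-\frac2{1.9^2}\Big)\|\mathbf x\|^2\ge0.08\,\|\mathbf x\|^2 .$$

*2) Intermediate frequencies, $\omega_0\le\omega\le1.9$:* If $\omega\ge T^{-1/2}$, each coefficient of $A_\omega$ exceeds the corresponding coefficient of $D_\omega$ by a factor of at most

$$\frac{2(1+\omega\tau_i)^2}{\omega^2\tau_i}\le\frac4{\omega^2\tau_i}+4\tau_i\le6T .$$

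Thus (7) holds throughout the present range, with $6T$ in place of $T$. The definition of $F$ and (11) give $\mathcal E/(2\omega^2)\le|F|+5A_\omega$. Combining the two inequalities yields

$$A_\omega+\mathcal E/\omega^2\lesssim|F|+TD_\omega . \tag{13}$$

The distance from $z/|z|$ to 1 lies in $[3\omega/4,\,1.91]$, so $|\operatorname{Im}z|\gtrsim\omega$. Then (10), (11), and (13) give

$$D_\omega\lesssim|F|+\kappa\,\mathcal E/\omega^2\lesssim|F|+c_0D_\omega .$$

For a sufficiently small absolute constant $c_0$, we obtain $D_\omega\lesssim|F|$. By (13), $\|\mathbf x\|^2\le A_\omega\lesssim T|F|$.

*3) Low frequencies, $0<\omega\le\omega_0$:* For $0<r<|z|$ one has $\operatorname{Re}\,(z-r)^{-1}\ge-1/(2r)$. Taking $r=1-a_i\ge1/2$ gives $\operatorname{Re}E_i\ge1/2$. The imaginary parts of the $E_i$ have a common sign. The $E_i$ therefore lie in one quadrant, and $\sum_i|E_i|\le\sqrt2\,|\sum_iE_i|$.

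Put $\xi=\sum_iE_ib_i/\sum_iE_i$ and $\mathbf y=\mathbf x-\xi\mathbf 1$. Then $|\xi|\le\sqrt2\|\mathbf b\|_\infty$ and

$$\mathbf L\mathbf y=q\mathbf E(\mathbf b-\xi\mathbf 1-\mathbf y).$$

Summing the coordinates gives $\sum_iE_iy_i=0$, so $\|\mathbf y\|_\infty\le\sqrt2\max_{i,k}|y_i-y_k|$. By (1) and (11),

$$\|\mathbf y\|_\infty^2\le14N\mathcal E(\mathbf y)\le56N\Pi\omega^2\,\|\mathbf y\|_\infty\big(\|\mathbf y\|_\infty+3\|\mathbf b\|_\infty\big).$$

Since $56N\Pi\omega^2<1/2$, we conclude that $\|\mathbf y\|_\infty\lesssim N\Pi\omega^2\|\mathbf b\|_\infty$. This proves (12) in the last range. It also shows that $\mathbf S(z)\to\mathbf P_\infty$ as $z\to1$ within this range, because $E_i(1)=1+m_i$.

Taking $\mathbf b=\mathbf 0$ in (12) shows that $\mathbf M$ is invertible in all three ranges. The rational function

$$\sum_{t\ge0}(\mathbf P(t)-\mathbf P_\infty)z^{-t}=\frac z{z-1}\big(\mathbf S(z)-\mathbf P_\infty\big)$$

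therefore has no poles in $|z|\ge e^{-\kappa}$. Its norm on $|z|=e^{-\kappa}$ is $O(T\Pi/\kappa)$. Cauchy's estimate for the coefficients completes the proof. ■

## APPENDIX B
## PROOFS OF THEOREMS 1 AND 2

We use the matrix Bernstein inequality [18, Theorem 1.4]. It states that if $\mathbf X_i$ are independent, centered, symmetric $N\times N$ matrices with $\|\mathbf X_i\|\le R$ and $\|\sum_i\mathbb E\mathbf X_i^2\|\le V$, then

$$\Pr\Big\{\Big\|\sum_i\mathbf X_i\Big\|\ge y\Big\}\le2N\exp\Big(-\frac{y^2/2}{V+Ry/3}\Big).$$

*Lemma 3:* Let $\Omega>0$ and $\lambda=1/N+7N\Omega^2$. Let $\zeta_i\in[0,\zeta_{\max}]$ be independent and identically distributed, with mean $\bar\zeta\ge40\,\zeta_{\max}\lambda\log N>0$. With probability at least $1-2N^{-3}$, every $\mathbf x\in\mathbb C^N$ satisfies

$$\Big|\sum_i(\zeta_i-\bar\zeta)|x_i|^2\Big|\le\frac{\bar\zeta}2\Big(\|\mathbf x\|^2+\frac{\mathcal E(\mathbf x)}{\Omega^2}\Big).$$

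*Proof:* Let $\mathbf B=\mathbf I+\mathbf L/\Omega^2$, and let $\mathbf r_i$ be the $i$th column of $\mathbf B^{-1/2}$. By (1),

$$|x_i|\le\|\mathbf x\|/\sqrt N+\sqrt{7N\mathcal E(\mathbf x)}\le\sqrt{\lambda\,\mathbf x^*\mathbf B\mathbf x},$$

so $\|\mathbf r_i\|^2\le\lambda$. Also $\sum_i\mathbf r_i\mathbf r_i^T=\mathbf B^{-1}\preceq\mathbf I$. Apply the Bernstein inequality to $\mathbf X_i=(\zeta_i-\bar\zeta)\mathbf r_i\mathbf r_i^T$, with $R=\zeta_{\max}\lambda$, $V=\zeta_{\max}\bar\zeta\lambda$, and $y=\bar\zeta/2$. The exponent is $-3\bar\zeta/(28\zeta_{\max}\lambda)\le-4\log N$. ■

In the rest of this appendix, constants may depend on $\eta$. We begin with three observations common to both theorems.

First, (8) gives $\Pr\{\tau_i\ge y\}\le(2/y)^\beta$. Hence $\max_i\tau_i\lesssim N^{1/\beta}$ with probability at least $1-\eta/3$. On this event, bounded values of $N$ are handled by enlarging $T$ until the range in (7) is empty. We may therefore assume that $N$ is large.

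Second, $A_\omega$ decreases and $D_\omega$ increases with $\omega$. It thus suffices to prove (7), with 80 in place of 20, when $\omega$ is a power of two in $[\omega_0/2,T^{-1/2}]$. We will use Lemma 3 only $O(\log N)$ times, so its total failure probability is less than $\eta/3$.

Third, fix a power of two $h\in[2,1/\omega]$. Let $p=\Pr\{\tau_i=h\}$, and let $m(h)$ be the value of $m_i$ when $\tau_i=h$. If $p\ge40\lambda\log N$, we may apply Lemma 3 to the indicators of the events $\tau_i=h$. This gives

$$\|\mathbf x\|^2\le\frac{\mathcal E}{\Omega^2}+\frac2p\sum_{i:\,\tau_i=h}|x_i|^2\le\frac{\mathcal E}{\Omega^2}+\frac{8D_\omega}{p\,\omega^2\,m(h)\,h}. \tag{14}$$

*Proof of Theorem 1:* Correctness follows from the remark after Proposition 1. We have $\Pi=2N$ and $A_\omega\le2\|\mathbf x\|^2$. We will take $T$ to be a large multiple of $N^\varphi$, so it suffices to consider $1/N\lesssim\omega\le N^{-\varphi/2}$.

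Set $\Omega^2=160\,\omega^2$. Then $\lambda\lesssim N\omega^2$. Let $h$ be the largest power of two not exceeding

$$\min\{1/\omega,\ (KN\omega^2\log N)^{-\varphi}\}.$$

For a large constant $K$ we have $p\ge40\lambda\log N$, because $\beta\varphi=1$. For large $N$ we also have $h\ge2$. Now (14) gives

$$A_\omega\le\frac{\mathcal E}{80\,\omega^2}+\frac{16}{p\,\omega^2h}D_\omega .$$

Using $1+\beta=\varphi$ and $\varphi(1-\beta)=\beta$, we find

$$\frac1{p\,\omega^2h}\lesssim\omega^{-1-\beta}+(N\log N)^\beta\omega^{2\beta-2}\lesssim N^\varphi+N^{2-\beta}\log N\lesssim N^\varphi .$$

Proposition 1 therefore applies with $T\asymp N^\varphi$. Its prefactor is $O(N^{2\varphi+1})=O(N^5)$. ■

*Proof of Theorem 2:* Now $m_i=\tau_i/2$ and $p=1/h$. The mean of $\tau_i\mathbb 1\{\tau_i\le y\}$ is at most $\log_2y$. The bound on $\max_i\tau_i$ and Markov's inequality thus give $\Pi\lesssim N\log N$, outside a further event of probability $\eta/3$. We will take $T$ to be a large multiple of $N\log^3N$, so it suffices to consider the deterministic range

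$$(N\sqrt{\log N})^{-1}\lesssim\omega\le(N\log^3N)^{-1/2}.$$

Set $\Omega^2=K_1\omega^2\log N$, where $K_1$ is a large absolute constant. Then $\lambda\lesssim N\omega^2\log N$. Let $h$ be the largest power of two not exceeding $1/(K_2N\omega^2\log^2N)$, with $K_2$ so large that $1/h\ge40\lambda\log N$. For large $N$ we have $2\le h\le\min\{N,1/\omega\}$. By (14),

$$\|\mathbf x\|^2\le\frac{\mathcal E}{\Omega^2}+\frac{16D_\omega}{\omega^2h}.$$

Next apply Lemma 3 to $\zeta_i=m_i\mathbb 1\{\tau_i\le h\}$. Here $\zeta_{\max}=h/2$ and $\bar\zeta=\frac12\log_2h\in[\frac12,\log N]$, so its hypothesis holds. We obtain

$$\sum_{\tau_i\le h}m_i|x_i|^2\le\tfrac32\log N\,\big(\|\mathbf x\|^2+\mathcal E/\Omega^2\big).$$

For $\tau_i>h$ we have $(1+\omega\tau_i)/(\omega^2\tau_i)\le2/(\omega^2h)$. Therefore

$$\sum_{\tau_i>h}\frac{m_i|x_i|^2}{1+\omega\tau_i}\le\frac{2D_\omega}{\omega^2h}.$$

The last three displays give, with an absolute constant $K_3$,

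$$A_\omega\le K_3\log N\Big(\frac{\mathcal E}{\Omega^2}+\frac{D_\omega}{\omega^2h}\Big).$$

Take $K_1=80K_3$. Since $1/(\omega^2h)\lesssim N\log^2N$, Proposition 1 applies with $T\asymp N\log^3N$.

Finally, let $\Delta=\|\mathbf P(t)-\mathbf P_\infty\|$. We have $\mathbf P_\infty\mathbf w(0)=(N/\Pi)\mathbf 1$ and $\mathbf P_\infty(\mathbf x(0)-\bar v\mathbf w(0))=\mathbf 0$. Once $\Delta\le\sqrt N/(2\Pi)$, it follows that $w_i(t)\ge N/(2\Pi)$ and

$$\Big|\frac{x_i(t)}{w_i(t)}-\bar v\Big|\le\frac{2\Pi}N\,\Delta\,\|\mathbf v-\bar v\mathbf 1\| .$$

Both assertions of the theorem follow. ■

## APPENDIX C
## PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1:* By correctness and (3), $\mathbf S$ is holomorphic in $\operatorname{Re}s>0$ for every graph and every assignment of types. By Abel's theorem, $\mathbf S\to\mathbf J$ as $s\downarrow0$.

Give all nodes of a cycle the same type. For each positive eigenvalue $\mu$ of $\mathbf L$, the function $1/(1+\mu G)$ is then holomorphic and tends to zero as $s\downarrow0$. Hence $G$ is nonconstant, $Z(0)=0$, and $G$ omits $-1/\mu$. The eigenvalues of cycles are dense in $[0,4/3]$. The image of the half-plane under $G$ is open in the Riemann sphere, so it misses the whole arc $[-\infty,-3/4]$. This proves part 1.

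On a complete graph, $\mathbf W=\mathbf J$. If $\mathbf y=\mathbf S\mathbf b$ has mean $\bar y$, then (3) gives $y_i-\bar y=Z_i(b_i-\bar y)$. Take $\mathbf b=(1,0,\ldots,0)^T$ and sum over $i$ to get

$$\bar y\sum_iZ_i=Z_1 . \tag{15}$$

Since $\bar y$ is holomorphic and $Z_1\ne0$, the sum $\sum_iZ_i$ has no zeros in $\operatorname{Re}s>0$. Assign two types to the nodes in arbitrary proportions. It follows that $\tilde Z/Z$ omits all negative rational numbers. Moreover, $\bar y\to1/N$ as $s\downarrow0$, so (15) gives $\tilde Z/Z\to1$.

The ratio $\tilde Z/Z$ is thus either the constant 1 or an open map. In both cases it omits the negative real axis. The continuous function $\arg Z-\arg\tilde Z$ vanishes for $s>0$ and never equals $\pm\pi$, which proves part 2.

Finally, $Z$ is rational and vanishes at zero, so $Z\sim cs^{n_0}$ for an integer $n_0\ge1$. Because $Z$ omits the negative axis, $c>0$ and $n_0\le2$. Because $\tilde Z/Z\to1$, both numbers are common to all types. ■

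*Proof of Lemma 2:* Using boundary values from the right half-plane, define

$$\chi(r)=1-\frac1\pi\arg Z(\jmath r)\in[0,2]$$

for all but finitely many $r>0$. Since $e$ is rational with $e(0)=1$, each type satisfies $\chi(r)=O(r)$ as $r\to0$. Compare with one fixed type, using part 2 of Lemma 1. This gives

$$\chi(r)\le1+Kr,$$

where $K$ is the same for all types.

We claim that

$$\log e(s)=-\int_0^\infty\chi(r)\,\frac{2s^2}{r(r^2+s^2)}\,dr,\qquad\operatorname{Re}s>0. \tag{16}$$

View both sides as functions of $w=s^2$ in the upper half-plane. Their imaginary parts are bounded and harmonic. Both have boundary value $-\pi\chi(r)$ at $w=-r^2$ and zero on the positive axis. The two sides therefore differ by a real constant. This constant is zero, because both sides tend to zero as $s\downarrow0$. Formula (16) implies that $0<e(s)\le1$ for $s>0$.

Split $\chi=\chi_1+\chi_2$ with $\chi_1=\min\{\chi,1\}$, so that $0\le\chi_2\le Kr$. Let $e=e_1e_2$ be the corresponding factorization in (16). As a function of $w$, the factor $e_1$ is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$. Its argument in the upper half-plane lies in $[-\pi,0]$.

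A function with these properties is a Stieltjes function, that is, it has the form $a/w+a'+\int(w+y)^{-1}d\varsigma(y)$ with $a,a'\ge0$ and a positive measure $\varsigma$ on $(0,\infty)$ [19, Ch. 7]. On the positive axis $e\le e_1\le1$, so $e_1(0+)=1$. Hence there is a positive measure $\nu$ of mass at most one such that

$$1-e_1(s)=\int\frac{s^2}{r^2+s^2}\,d\nu(r). \tag{17}$$

Let $s=\jmath\omega_N+\gamma$, with $N$ and $\gamma$ as in (9). Then $|s|\asymp1/n$ and

$$|r^2+s^2|=|s-\jmath r|\,|s+\jmath r|\gtrsim(|r-\omega_N|+n^{-2})(r+1/n). \tag{18}$$

It follows that

$$|\log e_2(s)|\lesssim\int_0^\infty\frac{|s|^2\,dr}{|r^2+s^2|}\lesssim\frac{\log n}n .$$

Consequently $|e(s)-1|\lesssim|e_1(s)-1|+(\log n)/n$.

The numbers $\omega_n>\cdots>\omega_{2n}$ are of order $1/n$, and their spacings are of order $n^{-2}$. Treating $r\le2\omega_n$ and $r>2\omega_n$ separately, we deduce from (18) that

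$$\frac1n\sum_{N=n}^{2n}\sup_\gamma\frac{|s|^2}{|r^2+s^2|}\lesssim\frac{\log n}{1+n^2r^2}.$$

Integrate this inequality against $\nu$. By (17), $\int(1+n^2r^2)^{-1}d\nu=1-e_1(1/n)\le1-e(1/n)$. This proves (9). ■

## APPENDIX D
## PROOF OF THEOREM 3

The following lemma lets us discount the polynomial prefactor in (4).

*Lemma 4:* Let $f$ be holomorphic on $|s|\le2\rho$ with $|f|\le\Gamma$, where $\Gamma\ge3$. Suppose that $0<\sigma\le\rho/(2\log^2\Gamma)$ and that $|f|\le2$ on $[\sigma,\rho]$. Then

$$|f(\sigma)-f(0)|\lesssim(\sigma/\rho)\log^2\Gamma .$$

*Proof:* Let $f_l$ be the Taylor polynomial of $f$ at zero of degree $l=\lceil\log_2\Gamma\rceil$. Cauchy's estimates give $|f(s)-f_l(s)|\le|s|/\rho$ for $|s|\le\rho$. Hence $|f_l|\le3$ on $[\sigma,\rho]$.

The Markov inequality for polynomials [20, Ch. 5] states that, on an interval of length $\ell$, differentiation increases the supremum norm of a polynomial of degree at most $l$ by a factor of at most $2l^2/\ell$. Here $\ell\ge\rho/2$. Apply the inequality repeatedly and expand $f_l$ at $\sigma$ to obtain

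$$|f_l(0)-f_l(\sigma)|\le3\big(e^{4l^2\sigma/\rho}-1\big)\lesssim l^2\sigma/\rho .\qquad■$$

Suppose, for a contradiction, that a correct rule attains $\theta<\varphi$ on cycles, or that it has finitely many types and attains $\theta<2$. By increasing $\theta$ we may assume that $1<\theta<2$. From now on, constants may depend on the rule, and $N$ is large.

Call an assignment of types to the $N$-cycle *fast* if it satisfies (4). Put $\rho=1/(16CN^\theta)$. On the half-plane $\operatorname{Re}s\ge-2\rho$ we have $|z|^{-1}\le\exp(1/(2CN^\theta))$. For a fast assignment, (3) and (4) therefore give

$$\mathbf S\text{ is holomorphic with }\|\mathbf S\|\le N^{O(1)}\text{ on }\operatorname{Re}s\ge-2\rho,\qquad\mathbf S|_{s=0}=\mathbf J. \tag{19}$$

Every application of Lemma 4 below has $\Gamma=N^{O(1)}$.

### A. The Case $n_0=1$

Let $v_i=\sqrt{2/N}\cos(2\pi i/N)$, so that $\mathbf v$ is a unit eigenvector of $\mathbf L$ with eigenvalue $\mu_N$. Put $f(s)=\mathbf v^T\mathbf S\mathbf v$. By (3),

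$$f=\mathbf v^T\mathbf Q^{-1}\mathbf v,\qquad\mathbf Q=\mathbf I+\mathbf L^{1/2}\mathbf G\mathbf L^{1/2}.$$

For real $s>0$, Lemma 1 gives $G_i>-3/4$. Since $\mathbf L\preceq\frac43\mathbf I$ on a cycle, $\mathbf Q$ is positive definite and $\mathbf Q\succeq\mathbf I-\frac34\mathbf L$. Hence $0<f\le(1-\frac34\mu_N)^{-1}\le2$.

Set $\sigma=N^{-2}$. Every type satisfies $sG(s)\to1/c$ as $s\to0$. The probability that a given node has $G_i(\sigma)\le2N^2/c$ therefore tends to one. With probability tending to one, each of the two arcs on which $\pm\cos(2\pi i/N)\ge1/2$ contains at least $N/4$ such nodes. Fix a fast assignment with this property.

Let $\boldsymbol\psi$ be the difference of the uniform probability vectors on these two sets of nodes. Then

$$(\mathbf v^T\boldsymbol\psi)^2\ge2/N,\qquad\sum_iG_i(\sigma)\psi_i^2\lesssim N,\qquad\boldsymbol\psi^T\mathbf L^\dagger\boldsymbol\psi\le7N .$$

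Here $\mathbf L^\dagger$ is the pseudoinverse, and the last bound follows from (1). With $\mathbf y=(\mathbf L^\dagger)^{1/2}\boldsymbol\psi$, the Cauchy–Schwarz inequality gives

$$f(\sigma)\ge\frac{(\mathbf v^T\mathbf y)^2}{\mathbf y^T\mathbf Q\mathbf y}=\frac{(\mathbf v^T\boldsymbol\psi)^2/\mu_N}{\boldsymbol\psi^T\mathbf L^\dagger\boldsymbol\psi+\sum_iG_i(\sigma)\psi_i^2}\gtrsim1 .$$

But $f(0)=0$, so (19) and Lemma 4 give $f(\sigma)\lesssim N^{\theta-2}\log^2N\to0$. This is a contradiction.

### B. The Case $n_0=2$

*Step 1: Slow types are rare.* Define the effective horizon of a type by

$$H=\sup_{s>0}\frac{1-e(s)}s .$$

This is finite, because $e$ is rational, $e(0)=1$, and $e>0$ on the positive axis. We show that every node in a fast assignment has

$$H_i\lesssim N^\theta\log^2N. \tag{20}$$

Put $B=1-[\mathbf W\mathbf S]_{ii}$. The $(i,i)$ entry of the identity $\mathbf S+\mathbf G\mathbf L\mathbf S=\mathbf I$ gives $[\mathbf L\mathbf S]_{ii}=Z_iB$. Thus, writing $e$ for the function of node $i$,

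$$eB=\frac{[\mathbf L\mathbf S]_{ii}}{cs^2}.$$

The singularity at zero is removable. By (19) and the maximum principle, both $B$ and $eB$ are holomorphic and bounded by $N^{O(1)}$ on $|s|\le2\rho$. Both equal $1-1/N$ at zero.

For $0<s\le\rho$, Lemma 2 gives $0<Z_k\le cs^2<1$, and hence $G_k>0$, at every node $k$. The matrix $\mathbf I+\mathbf G\mathbf L$ then has nonpositive off-diagonal entries and unit row sums. Its inverse $\mathbf S$ is therefore stochastic, so $B$ and $eB$ lie in $[0,1]$.

Apply Lemma 4 to both functions. If $s$ is at most a small multiple of $\rho/\log^2N$, we get $B\ge1/2$ and $(1-e)B\lesssim(s/\rho)\log^2N$. For larger $s$ we use $1-e\le1$. This proves (20).

An assignment is fast with probability at least $1/2$, and its $N$ types are independent. A single draw therefore violates (20) with probability at most $1/N$. This holds for all large $N$, so $\Pr\{H>y\}\lesssim y^{-b}$ for each fixed $b\in(0,1/\theta)$. Since $b<1$,

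$$\mathbb E\,[1-e(1/n)]\le\mathbb E\min\{1,H/n\}\lesssim n^{-b}. \tag{21}$$

If $\theta<\varphi$, then $\theta-1<1/\theta$, and we choose $b$ between these two numbers. If there are finitely many types, then $H$ is bounded and (21) holds with $b=1$. In either situation,

$$1+b>\theta. \tag{22}$$

*Step 2: Some cycle is almost undamped.* Take expectations in (9) and use (21). For each large $n$ there is an $N\in[n,2n]$ for which the expected supremum in (9) is $O(N^{-b}\log N)$. By Markov's inequality, the sum of these suprema over the $N$ nodes is $O(N^{1-b}\log N)$ with probability at least $3/4$. Fix a fast assignment with this property.

Put $\gamma_0=\rho/\log^3N$, and let $s=\jmath\omega_N+\gamma$ with $\gamma_0\le\gamma\le\rho$. This interval lies in $[N^{-2},N^{-1}]$. Since $|s|\asymp1/N$, (22) gives, uniformly in $\gamma$,

$$\sum_i|Z_i-cs^2|\lesssim N^{-1-b}\log N=o(\gamma_0).$$

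In particular $\sum_i|Z_i|^2\lesssim N^{-3}+\gamma_0^2=o(\gamma_0)$. Because $1/G_i=Z_i/(1-Z_i)$, we can write

$$\mathbf G^{-1}=cs^2\mathbf I+\mathbf V,\qquad\mathbf V=\operatorname{diag}(V_i),\qquad\sum_i|V_i|=o(\gamma_0). \tag{23}$$

Let $\mathbf R=(cs^2\mathbf I+\mathbf L)^{-1}$. The eigenvalues of $cs^2\mathbf I+\mathbf L$ are $cs^2+\frac43\sin^2(\pi l/N)$ for $-N/2<l\le N/2$. For $l=\pm1$ their modulus is of order $\gamma/N$. For every other $l$ it is at least of order $(1+l^2)/N^2$, because $cs^2=-\mu_N(1+o(1))$. Expansion in the Fourier basis gives

$$\max_{i,k}|R_{ik}|\lesssim\frac1N\Big(\frac N\gamma+N^2\Big)\lesssim\frac1{\gamma_0}.$$

By (23), the operator norm of $\mathbf R\mathbf V$ on $\ell^\infty$ is $o(1)$.

*Step 3: The contradiction.* Let $v_i=\exp(2\pi\jmath i/N)$. For complex $|\gamma|\le2\rho$ define

$$f(\gamma)=\frac{cs^2+\mu_N}{\mu_N}\,[(\mathbf I-\mathbf S)\mathbf v]_N,\qquad s=\jmath\omega_N+\gamma .$$

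By (19), $f$ is holomorphic and bounded by $N^{O(1)}$. The choice of $\omega_N$ gives $f(0)=0$.

For real $\gamma\in[\gamma_0,\rho]$ we have

$$\mathbf I-\mathbf S=(\mathbf G^{-1}+\mathbf L)^{-1}\mathbf L=(\mathbf I+\mathbf R\mathbf V)^{-1}\mathbf R\mathbf L .$$

Since $\mathbf L\mathbf v=\mu_N\mathbf v$, Step 2 gives, uniformly on this interval,

$$f(\gamma)=[(\mathbf I+\mathbf R\mathbf V)^{-1}\mathbf v]_N=1+o(1).$$

Lemma 4 with $\sigma=\gamma_0$ now gives $|f(\gamma_0)|\lesssim1/\log N$. This contradicts the last display and proves Theorem 3. ■

## REFERENCES

[1] T. C. Aysal, B. N. Oreshkin, and M. J. Coates, "Accelerated distributed average consensus via localized node state prediction," *IEEE Trans. Signal Process.*, vol. 57, no. 4, 2009.

[2] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Syst. Control Lett.*, vol. 53, no. 1, 2004.

[3] B. N. Oreshkin, M. J. Coates, and M. G. Rabbat, "Optimization and analysis of distributed averaging with short node memory," *IEEE Trans. Signal Process.*, vol. 58, no. 5, 2010.

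[4] A. Sarlette, "Adding a single state memory optimally accelerates symmetric linear maps," arXiv:1412.0402.

[5] J.-W. Yi, L. Chai, and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions," arXiv:2110.09678.

[6] A. Olshevsky, "Linear time average consensus and distributed optimization on fixed graphs," *SIAM J. Control Optim.*, vol. 55, no. 6, 2017.

[7] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941.

[8] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proc. Int. Conf. Machine Learning*, 2016.

[9] R. Berthier, F. Bach, and P. Gaillard, "Accelerated gossip in networks of given dimension using Jacobi polynomial iterations," *SIAM J. Math. Data Sci.*, vol. 2, no. 1, 2020.

[10] D. Mosk-Aoyama and D. Shah, "Fast distributed algorithms for computing separable functions," *IEEE Trans. Inf. Theory*, vol. 54, no. 7, 2008.

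[11] I. Kuruzov, I. Dorofeev, and A. Gasnikov, "Forgetting matters: When subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727.

[12] M. Ceriotti, G. Bussi, and M. Parrinello, "Colored-noise thermostats à la carte," *J. Chem. Theory Comput.*, vol. 6, no. 4, 2010.

[13] D. Yarotsky, "Corner gradient descent," arXiv:2504.12519.

[14] A. D. Pierce, V. W. Sparrow, and D. A. Russell, "Fundamental structural-acoustic idealizations for structures with fuzzy internals," *J. Vib. Acoust.*, vol. 117, 1995.

[15] P. Barooah, P. G. Mehta, and J. P. Hespanha, "Mistuning-based control design to improve closed-loop stability margin of vehicular platoons," *IEEE Trans. Autom. Control*, vol. 54, no. 9, 2009.

[16] D. Kempe, A. Dobra, and J. Gehrke, "Gossip-based computation of aggregate information," in *Proc. IEEE Symp. Foundations of Computer Science*, 2003.

[17] N. Burq and M. Zworski, "Geometric control in the presence of a black box," *J. Amer. Math. Soc.*, vol. 17, no. 2, 2004.

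[18] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, 2012.

[19] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. Berlin: De Gruyter, 2012.

[20] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. New York: Springer, 1995.
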